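# The Feature Complexity of Random Feature Stein Discrepancies

Claude

*Autonomous unpublished manuscript*

## Abstract

Random feature Stein discrepancies (RΦSDs) measure the quality of an $N$-point sample in $O(MN)$ time by importance sampling $M$ features. Existing guarantees take $M$ to be a small power of $N$, and they require both a strong moment bound on the sample and a lower bound on its discrepancy. We determine how many features are needed, in fixed dimension $D$, for the inverse multiquadric (IMQ) and hyperbolic secant features of Huggins and Mackey. An explicit proposal achieves small relative error on *every* sample with $M=O(\log^{3D/2}N)$. No proposal that depends stably on the sample's mean and histogram does better. If the proposal sees only the mean, as the recommended one does, IMQ features require a power of $N$, which we identify exactly. Finally, two rounds of sampling reduce the count to $O(\log^{3D/2}N/(\log\log N)^D)$. This is optimal among all adaptive algorithms that evaluate features to a precision polynomial in the discrepancy.

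## 1 Introduction

Stein discrepancies (Gorham and Mackey, 2015) compare a sample with a target whose normalizing constant is unknown. The most widely used, the kernel Stein discrepancy (KSD; Chwialkowski et al., 2016; Liu et al., 2016; Gorham and Mackey, 2017), has quadratic cost in the sample size $N$. Huggins and Mackey (2018) defined a *feature Stein discrepancy* (ΦSD) as an $L^r$ norm of feature means and estimated it by importance sampling $M$ features. For each $\gamma>0$, they found features and proposals for which $M=O(N^\gamma)$ gives small relative error. Their guarantee assumes that the discrepancy is $\Omega(N^{-1/2})$. It also assumes a moment bound that forces tightness, and so excludes diverging samplers. Since their experiments succeed with ten features, it is natural to ask whether $M$ must grow at all.

We remove both assumptions and find the optimal growth of $M$ for both of their feature families. The answer depends on what may be used to place the features. In the table, $\theta$ is the decay exponent of the IMQ feature.

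| Features are placed using | IMQ | Hyperbolic secant | Upper bound holds for |
|---|---|---|---|
| the sample mean | $\Theta(N^{D/(2\theta)})$ | $\Theta(\log^{3D/2}N)$ | samples meeting both assumptions |
| the mean and a histogram | $\Theta(\log^{3D/2}N)$ | $\Theta(\log^{3D/2}N)$ | every sample |
| these and earlier feature values | $\Theta\big(\frac{\log^{3D/2}N}{(\log\log N)^D}\big)$ | $\Theta\big(\frac{\log^{3D/2}N}{(\log\log N)^D}\big)$ | every sample |

The upper bounds hold for all distantly dissipative targets with Lipschitz score. Each lower bound holds for an explicit target in this class, and the one in the last row concerns finite-precision evaluations. None of the rates depends on $r\in[1,2]$.

**Notation.** We write $L=\log N$, $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm, and $B(y,\ell)$ for a Euclidean ball. The *cells* are $I_j=j+[-\frac12,\frac12)^D$ for $j\in\mathbb Z^D$. The Fourier transform is $\hat f(\omega)=\int f(x)e^{-i\omega\cdot x}dx$. Positive constants $C,c$ may change from line to line. They may depend on the dimension, target, feature function and other fixed parameters, but never on $N$ or the sample. We write $\asymp$ for equality up to such constants. All statements are for sufficiently large $N$.

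## 2 Random feature Stein discrepancies

Let $Q_N=\frac1N\sum_n\delta_{x_n}$ be a sample in $\mathbb R^D$ with mean $m_N$, and fix $r\in[1,2]$. We make two standing assumptions.

**Assumption A.** The target $P$ has a positive density $p$ whose score $b=\nabla\log p$ is Lipschitz and distantly dissipative: $\langle b(x)-b(y),x-y\rangle\le-c|x-y|^2$ whenever $|x-y|\ge C$.

In particular, $ce^{-C|x|^2}\le p(x)\le Ce^{-c|x|^2}$.

**Assumption B.** The feature function is $\Phi(x,z)=A_N(x)F(x-z)$ with $A_N(x)=A(x-m_N)$. The tilt $A$ is positive and even, and $\nabla\log A$ is bounded and Lipschitz. For some $c_0>0$, either
$$F(x)=(c_0^2+|x|^2)^{-\theta/2}\ \text{ with }\theta>D\quad\text{(IMQ)},\qquad\text{or}\qquad F(x)=\prod_{d=1}^D\operatorname{sech}(c_0x_d)\quad\text{(sech)}.$$

This covers the $L^r$ IMQ and L2 SechExp discrepancies of Huggins and Mackey (2018, Secs. 3.3 and 5). In both cases $|\nabla F|+|\nabla^2F|\le CF$, so $F(x-z)\le e^{C|x|}F(z)$. We fix $\tau\in(0,1)$ with $F^\tau\in L^1$.

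Applying the Langevin Stein operator to $\Phi(\cdot,z)$ and averaging over the sample gives the *witness*
$$h(z)=\frac1N\sum_{n=1}^NA_N(x_n)\big[\beta(x_n)F(x_n-z)+\nabla F(x_n-z)\big],\qquad\beta=b+\nabla\log A_N.\tag{1}$$
For a vector field $g$, a proposal density $\nu$, and i.i.d. points $Z_1,\dots,Z_M\sim\nu$, define
$$\|g\|^2=\sum_{d=1}^D\|g_d\|_{L^r}^2,\qquad\|g\|_{\nu,M}^2=\sum_{d=1}^D\Big(\frac1M\sum_{m=1}^M\frac{|g_d(Z_m)|^r}{\nu(Z_m)}\Big)^{2/r}.$$
Then $\Phi\mathrm{SD}=\|h\|$ and $\mathrm R\Phi\mathrm{SD}=\|h\|_{\nu,M}$. Each feature is one evaluation of $h$ and costs $O(N)$ operations.

Huggins and Mackey (2018, Sec. 3.2) analyze the weights $Y_d=|h_d(Z)|^r/\nu(Z)$. Their proposals yield *$(C,\gamma)$ second moments*, meaning $\mathbb E[Y_d^2]\le C\,\mathbb E[Y_d]^{2-\gamma}$, under a moment bound. For our features, that bound can be written as
$$Q_N\big([1+|\cdot|]\,A_N/F(\cdot-m_N)\big)\le\mathcal C.\tag{2}$$
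By Chebyshev's inequality, $(C,\gamma)$ second moments make $M=O(N^{\gamma r/2})$ sufficient when $\Phi\mathrm{SD}\ge N^{-1/2}$.

## 3 Selecting an optimal proposal

We first construct a proposal that works on every sample and then show that its rate is optimal. Last, we treat proposals that use only the sample mean.

### 3.1 A proposal for every sample

Let $R=\lceil C_1\sqrt L\rceil$ and $R'=C_2R$. Let $T=N^{C_3}$ for IMQ features and $T=C_3L$ for sech features. Call a cell $I_j$ *outer* if $|j|_\infty>R$, and give it the weight $u_j=|j|A_N(j)Q_N(I_j)$. Our proposal $\nu_*$ is the average of four densities.

- $\nu_{\rm core}$ is uniform on the *core* $[-R',R']^D$.
- $\nu_{\rm shell}$ is supported on the *shell* $\{R'<|z|_\infty\le T\}$ and is proportional there to
$$w(z)=\frac{|z|_\infty^{-D}}{\log(e|z|_\infty/R')}\quad\text{(IMQ)},\qquad w(z)=\prod_{d:\,|z_d|>R'}|z_d|^{-1}\quad\text{(sech)}.$$
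- $\nu_{\rm tail}$ is proportional to $F^\tau$.
- $\nu_{\rm out}$ is proportional to $\sum_{j\text{ outer}}u_j^rF(\cdot-j)$. If every outer cell is empty, we set $\nu_{\rm out}=\nu_{\rm tail}$.

Only $\nu_{\rm out}$ depends on the sample, and evaluating it costs $O(N)$ operations. The following result is proved in Appendix B.

**Theorem 3.1 (Bounded weights on every sample).** *The constants $C_1,C_2,C_3$ can be chosen so that every $N$-point sample satisfies, pointwise,*
$$|h|^r\le C\|h\|^r\Big(L^{3D/2}\nu_{\rm core}+L^{(3D-1)/2}(\log L)\,\nu_{\rm shell}+\nu_{\rm tail}+\nu_{\rm out}\Big).\tag{3}$$
*Consequently, if $\eta,\delta\in(0,1)$, $\nu=\nu_*$ and $M\ge C\eta^{-2}\log(2D/\delta)L^{3D/2}$, then with probability at least $1-\delta$,*
$$|\mathrm R\Phi\mathrm{SD}-\Phi\mathrm{SD}|\le\eta\,\Phi\mathrm{SD}.$$

The intuition for the exponent is as follows. Beyond radius $\sqrt L$, the score points inward so strongly that sample points cannot cancel one another. Inside that radius they can, and the witness can then oscillate at scale $1/L$. There are $(\sqrt L\cdot L)^D$ regions of this size.

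**Remark 3.2.** With $M$ as in the theorem, an arbitrary sequence of samples has $\mathrm R\Phi\mathrm{SD}\to0$ in probability if and only if $\Phi\mathrm{SD}\to0$. (The "if" direction is Lemma A.1(i).) The RΦSD therefore inherits the convergence-determining properties of its ΦSD without a moment assumption.

### 3.2 A matching lower bound

A lower bound must restrict how $\nu$ depends on the sample. The choice $\nu\propto\sum_d|h_d|^r$ needs only $O(1)$ features, but normalizing it is essentially the problem we set out to solve.

**Definition 3.3 (Stable rules).** A rule $Q_N\mapsto\nu[Q_N]$ is *stable* if $\nu[Q_N]\le C\nu[Q_N']$ whenever the two samples have the same mean and $\frac12Q_N(I_j)\le Q_N'(I_j)\le2Q_N(I_j)$ for all $j$. A rule *$\eta$-misses* a sample if $\mathbb P(\mathrm R\Phi\mathrm{SD}\le\eta\,\Phi\mathrm{SD})\ge1-\eta$.

A stable rule may use complete knowledge of $P$. Our $\nu_*$ is stable, as is every rule that sees only $N$ and $m_N$. So is the sample-dependent proposal $\nu(z)\propto Q_N([1+|\cdot|]\Phi(\cdot,z))$ of Huggins and Mackey.

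Our hard samples have no outliers and resemble the target at unit scale. For an even target, fix $\kappa>0$ such that $P(I_j)\ge N^{-1/4}$ whenever $|j|_\infty\le\kappa\sqrt L$, and let $\mathcal X$ be the union of these cells. Call a sample *regular* if it has mean zero, lies in $\mathcal X$, and satisfies
$$\tfrac34P(I_j)\le Q_N(I_j)\le\tfrac32P(I_j)\quad\text{for all }I_j\subset\mathcal X.$$
Regular samples satisfy (2) with a common constant. Appendices C and D prove the next result.

**Theorem 3.4 (Lower bound for stable rules).** *Let $p(x)\propto e^{-|x|^2/2}/A(x)$, which is the standard Gaussian when $A=1$. For every stable rule and $\eta\in(0,1)$ there is $c>0$ such that, if $M\le cL^{3D/2}$, the rule $\eta$-misses a regular sample with $\Phi\mathrm{SD}\ge N^{-1/2}$.*

*If $F$ is replaced by any positive, integrable $C^1$ function with bounded $\nabla\log F$, the same conclusion holds for $M\le cL^{D/2}$.*

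In particular, no such $F$ and no stable rule yield $(C,0)$ second moments uniformly over regular samples.

### 3.3 Proposals that see only the mean

The proposals used in the experiments of Huggins and Mackey are, for fixed hyperparameters, translates of one density by $m_N$. Appendix E determines the best rate for all rules based on the mean.

**Theorem 3.5 (Mean-only rules).** *Let $n_N=N^{D/(2\theta)}$ for IMQ features with $A=1$, and $n_N=L^{3D/2}$ for sech features with $\inf A>0$. Consider the samples that satisfy (2) and $\Phi\mathrm{SD}\ge N^{-1/2}$, and fix $\eta,\delta\in(0,1)$.*

1. *There is a sample-independent proposal for which $M=O(n_N)$ gives relative error $\eta$ with probability $1-\delta$ on each such sample.*
2. *If $\mathcal C$ is large enough and $M\le cn_N$, every rule that sees only $N$ and $m_N$ will $\eta$-miss one of them. For IMQ features this holds for every target. For sech features it holds for the target of Theorem 3.4.*

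**Example 3.6 ($L^r$ IMQ).** Huggins and Mackey parametrize this discrepancy by $\underline\xi=D/(r\theta)$. By Theorem 3.5, a mean-only rule with $(C,\gamma)$ second moments under (2) must have $\gamma\ge\underline\xi$. Their default L1 IMQ setting has $\gamma=1/4$ and $\underline\xi=0.16D/(D+0.5)$. Their bound is then $N^{1/8}$, and the optimal mean-only rate is $N^{0.08D/(D+0.5)}$. For a fixed feature function, decreasing $r$ does not improve the optimal rate.

## 4 Selecting features adaptively

Theorem 3.4 rests on witnesses that consist of narrow spikes. A spike cannot vanish abruptly, so an evaluation that misses it may still reveal that it is nearby. This suggests a two-round method.

1. Divide the core into congruent cubes $U$ with side of order $(\log L)/L$. Evaluate $h$ at one uniform point $Z_U$ in each.
2. Let $\nu_{\rm pilot}$ be the density proportional to $\sum_U|h(Z_U)|^r\mathbf 1_U$. Return the RΦSD with proposal $\frac12(\nu_*+\nu_{\rm pilot})$.

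To compare this method with arbitrary algorithms, we use a finite-precision problem. In the *$(\varepsilon,K)$ gap problem*, the sample is known to be regular, and the task is to decide whether $\Phi\mathrm{SD}\le\varepsilon$ or $\Phi\mathrm{SD}\ge2\varepsilon$. The algorithm accesses the sample only by querying points $z$, and each answer is within $\varepsilon^K$ of $h(z)$. Queries may be randomized and adaptive, and the answers may be processed in any way. The next two results are proved in Appendices F and G.

**Theorem 4.1 (Two rounds suffice).** *Fix $\eta,\delta\in(0,1)$. With suitable constants, the two-round method uses $O(L^{3D/2}/(\log L)^D)$ evaluations and, on every sample, has relative error at most $\eta$ with probability at least $1-\delta$. For even targets and fixed $a>0$ and $K>1/(1-\tau)$, the same number of queries solves the $(N^{-a},K)$ gap problem with probability at least $1-\delta$.*

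**Theorem 4.2 (Lower bound for adaptive algorithms).** *For every $K\ge2$ there are an even target satisfying Assumption A and constants $a\in(0,\frac12)$ and $c>0$ with the following property. Every algorithm for the $(N^{-a},K)$ gap problem that makes at most $cL^{3D/2}/(\log L)^D$ queries errs with probability greater than $1/3$ on some instance.*

The difficulty in Theorem 4.2 is that the answers are precise enough to expose the tails of a spike. We hide the spike under a small random trigonometric polynomial. A dimension count shows that most low-degree spikes agree, at all queried points, with a polynomial of half their height. Agreement survives taking $k$-th powers, which turns $1/2$ into $2^{-k}$. Taking $k\asymp\log L$ hides the spike and costs a factor $(\log L)^D$.

## 5 Discussion and related work

We have found the optimal number of features for IMQ and sech RΦSDs in three models. The closest earlier result is the $O(N^\gamma)$ bound of Huggins and Mackey (2018); see Liu et al. (2026, Sec. 4.5) for a recent account of the method. The Nyström KSD guarantee of Kalinke et al. (2024) gives additive error $O_P(N^{-1/2})$ for i.i.d. data under a sub-Gaussian assumption, using at least order $\sqrt N$ landmarks. Cribeiro-Ramallo et al. (2025) prove statistical lower bounds for KSD estimation, whereas ours concern computation on a given sample. Choi and Kim (2024) study feature counts for two-sample testing, and Phillips and Tai (2020) sketch the Gaussian kernel distance to almost relative error.

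Several of our tools have clear precedents. Bach (2017), Avron et al. (2017) and Meyer et al. (2023) design sampling densities from pointwise bounds on a function class, and the latter two use localized test functions for lower bounds. Belkin (2018) exploits the rapid approximability of smooth kernels. Counting degrees of freedom by space times bandwidth is classical (Landau, 1967). Our outlier estimate localizes the coercivity argument of Gorham and Mackey (2017). The pilot analysis follows Kovrijkine (2001) in combining growth bounds with a Remez inequality. Lemma C.2 uses the iterated-convolution cutoffs of Ehrenpreis (see Hörmander, 1983, Ch. 1), and the final relative entropy calculation is standard in adaptive sensing (Arias-Castro et al., 2013).

Our results are asymptotic in fixed dimension, and the radii in $\nu_*$ depend on the target's regularity constants. The lower bounds count feature evaluations. They do not constrain fast summation methods that work directly on the sample (Greengard and Rokhlin, 1987), nor the power of a test against a fixed alternative. We do not know whether Theorem 4.2 holds for exact evaluations or for a Gaussian target.

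# Appendix

## A Technical lemmas

**Lemma A.1 (Importance sampling).** *(i) $\mathbb E\|g\|_{\nu,M}\le D\|g\|$.*

*(ii) Suppose $\|g\|\le s$ and $|g|^r\le Vs^r\nu$. If $\eta,\delta\in(0,1)$ and $M\ge CV\eta^{-2}\log(2D/\delta)$, then $\big|\|g\|_{\nu,M}^r-\|g\|^r\big|\le\eta s^r$ with probability at least $1-\delta$.*

*Proof.* Let $S_d=\|g_d\|_{L^r}^r$, and let $\hat S_d$ be its importance sampling estimate. Jensen's inequality gives $\mathbb E\|g\|_{\nu,M}\le\sum_d\mathbb E\hat S_d^{1/r}\le\sum_dS_d^{1/r}$, which proves (i).

In (ii), the summands of $\hat S_d$ lie in $[0,Vs^r]$ and have mean $S_d\le s^r$. Bernstein's inequality and a union bound give $|\hat S_d-S_d|\le\eta s^r/D$ for all $d$. The two quantities to be compared are the $\ell^{2/r}$ norms of $\hat S$ and $S$, and $2/r\ge1$. ∎

**Lemma A.2 (Disjoint spikes).** *Consider $n$ samples with witnesses $h^{(i)}\neq0$ and proposals $\nu_i\le J\nu_1$. Suppose disjoint sets $S_i$ satisfy $\|h^{(i)}\mathbf 1_{S_i^c}\|\le\eta^2\|h^{(i)}\|/(2D)$. If $M\le\eta n/(2J)$, then one of the samples is $\eta$-missed.*

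*Proof.* Choose $i$ with $\nu_1(S_i)\le1/n$. With probability at least $1-\eta/2$, no draw from $\nu_i$ lies in $S_i$. The RΦSD then equals $\|h^{(i)}\mathbf 1_{S_i^c}\|_{\nu_i,M}$. By Lemma A.1(i) and Markov's inequality, this exceeds $\eta\|h^{(i)}\|$ with probability at most $\eta/2$. ∎

**Lemma A.3 (Point values of analytic functions).** *Let $f$ be holomorphic and bounded by $B_0$ on the polydisc with center $z\in\mathbb R^D$ and radii $2\rho_d$. Let $U=\prod_d[z_d-\rho_d,z_d+\rho_d]$. For every integer $k\ge1$,*
$$|f(z)|^r\le Ck^D\Big(\frac1{|U|}\int_U|f|^r+(B_02^{-k})^r\Big).$$

*Proof.* Rescale so that $z=0$ and $\rho_d=1$. By Cauchy's estimates, the Taylor polynomial with degree at most $k$ in each variable is within $CB_02^{-k}$ of $f$ on $U$. It agrees with $f$ at $0$.

Nikolskii's inequality (DeVore and Lorentz, 1993, Ch. 4) states that $\sup|t|^r\le Ck\int_0^{2\pi}|t|^r$ for trigonometric polynomials $t$ of degree at most $k+1$. For a univariate polynomial $q$ of degree at most $k$, apply it to $t(\phi)=q(\cos\phi)\sin\phi$. Since $|\sin\phi|^r\le|\sin\phi|$, we obtain $|q(0)|^r\le Ck\int_{-1}^1|q|^r$. Now apply this in each variable. ∎

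**Lemma A.4 (Fourier transform of $F$).** *(i) There is $\Gamma\in L^1$ with $\Gamma*F=G$, where $G(x)=e^{-|x|^2/2}$.*

*(ii) For large $\Lambda$, $\hat F$ extends to the polydisc $\{|\omega_d-\Lambda|<\Lambda/4\text{ for all }d\}$ as $e^{-\varphi}$, where $\varphi$ is holomorphic and $|\varphi|\le C\Lambda$.*

*Proof.* For sech features, $\hat F(\omega)=C\prod_d\operatorname{sech}(\pi\omega_d/(2c_0))$. For IMQ features, $\hat F(\omega)=Cs^\mu K_\mu(c_0s)$, where $s=(\sum_d\omega_d^2)^{1/2}$ and $\mu=(\theta-D)/2$ (Wendland, 2005, Thm. 8.15). The Bessel function satisfies
$$K_\mu(s)=\sqrt{\pi/(2s)}\,e^{-s}(1+O(1/|s|))\quad\text{uniformly in }|\arg s|\le\pi/4.$$
On the polydisc, $|\arg s|<\pi/8$, $|s|\asymp\Lambda$ and $\operatorname{Re}\omega_d\ge3\Lambda/4$. This gives (ii) in both cases.

These formulas and Cauchy's estimates also show that $\hat F$ is positive on $\mathbb R^D$ and smooth away from $0$, and that $1/\hat F$ and its derivatives grow at most exponentially. Let $\chi\in C_c^\infty$ equal $1$ near $0$. Then $(1-\chi)\hat G/\hat F$ is a Schwartz function. By Wiener's lemma, $1/\hat F$ agrees on the compact support of $\chi$ with the transform of an integrable function. Hence $\chi\hat G/\hat F$ is also such a transform, which proves (i). ∎

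## B Proof of Theorem 3.1: Bounded weights on every sample

Divide $h$ and all $u_j$ by $A_N(0)$. This changes neither (3) nor $\nu_*$. Equation (1) becomes an integral against the positive measure $\sigma=(A_N/A_N(0))Q_N$, whose density with respect to $Q_N$ lies between $e^{-C|x|}$ and $e^{C|x|}$. Also $u_j\asymp|j|\sigma(I_j)$. Uniformly in $m_N$, the field $\beta$ is Lipschitz and satisfies
$$|\beta(x)|\le C(1+|x|),\qquad\langle\beta(x),x\rangle\le-c|x|^2+C.$$
Write $h=h_{\rm in}+h_{\rm out}$, where $h_{\rm out}$ is the contribution of the outer cells.

**Step 1: outliers cannot cancel.** By Lemma A.4(i),
$$H(z):=(\Gamma*h)(z)=\int(\beta(x)+z-x)\,G(x-z)\,\sigma(dx),\qquad\|H\|\le C\|h\|.\tag{4}$$
Choose $c_1>0$ small. If $|z|$ is large and $|x-z|\le c_1|z|$, then $\langle\beta(x)+z-x,z\rangle\le-c|z|^2$. For all other $x$, the integrand times $d\sigma/dQ_N$ has size at most $Ce^{C|x-z|-|x-z|^2/2}\le Ce^{-c|z|^2}$. Hence, for $z$ in an outer cell $I_j$,
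$$-\langle H(z),z/|z|\rangle\ge c|z|\sigma(I_j)-Ce^{-c|z|^2}.$$
An occupied cell has $\sigma(I_j)\ge e^{-C|z|}/N$. If $C_1$ is large, the last term is then at most half of the preceding one. Thus $u_j\le C|H(z)|$ throughout $I_j$, and integration gives
$$\sum_{j\text{ outer}}u_j^r\le C\|h\|^r.\tag{5}$$
We have $|h_{\rm out}(z)|\le C\sum_ju_jF(z-j)$ and $\sum_jF(z-j)\le C$. By Jensen's inequality,
$$|h_{\rm out}(z)|^r\le C\sum_{j\text{ outer}}u_j^rF(z-j)\le C\|h\|^r\nu_{\rm out}(z).\tag{6}$$
In particular, $\sup|h_{\rm out}|$, $\|h_{\rm out}\|$ and $\|h_{\rm in}\|$ are all at most $C\|h\|$.

**Step 2: the remaining points cannot cancel too well.** Suppose some sample point is not in an outer cell. Take $C_4$ large and $C_4R\le|z|\le C_4R+1$. Every such point $x$ satisfies
$$\langle\beta(x)+z-x,z/|z|\rangle\ge1,\qquad G(x-z)\ge N^{-C},\qquad\sigma(\{x\})\ge N^{-C}.$$
Applying (4) to $h_{\rm in}$ gives $\|h\|\ge c\|h_{\rm in}\|\ge N^{-C}$. We conclude that either $h_{\rm in}=0$ or $\|h\|\ge N^{-C}$.

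**Step 3: the core.** For some $c_2>0$, $F$ extends holomorphically to a neighborhood of $\{|\operatorname{Im}\zeta|_\infty\le c_2\}$, and $|F(\zeta)|+|\nabla F(\zeta)|\le CF(\operatorname{Re}\zeta)$ on this strip. There we have $|h_{\rm in}|\le N^C$ and, by (5), $|h_{\rm out}|\le C\|h\|$. Step 2 gives the first bound below. Lemma A.3, with constant radii and $k=\lceil CL\rceil$, then gives the second:
$$\sup_{|\operatorname{Im}\zeta|_\infty\le c_2}|h(\zeta)|\le N^C\|h\|,\qquad\sup_{\mathbb R^D}|h|^r\le CL^D\|h\|^r.\tag{7}$$
The second bound also holds for $h_{\rm in}=h-h_{\rm out}$. Since the core has volume $\asymp L^{D/2}$, it follows that $|h_{\rm in}|^r\le CL^{3D/2}\|h\|^r\nu_{\rm core}$ on the core.

**Step 4: the tail.** We have $|h_{\rm in}(z)|\le N^CF(z)$. By Step 2, if $C_3$ is large, then $|h_{\rm in}(z)|\le\|h\|F(z)^\tau$ for $|z|_\infty>T$. Thus $|h_{\rm in}|^r\le C\|h\|^r\nu_{\rm tail}$ there.

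**Step 5: the shell.** We show that $|h_{\rm in}(z)|^r\le CL^D\|h\|^rw(z)$. We again use Lemma A.3 with $k=\lceil CL\rceil$. Each box below has volume at most $N^C$, so Step 2 absorbs the remainder term.

For sech features, take $\rho_d=|z_d|/4$ when $|z_d|>R'$, and $\rho_d=c_2/2$ otherwise. In coordinates of the first kind, $|\operatorname{Re}(x_d-\zeta_d)|\ge1$ throughout the disc for every contributing point $x$, provided $C_2\ge4$. So $h_{\rm in}$ is holomorphic and bounded by $N^C$ on the polydisc, and the lemma gives the claim.

For IMQ features, assume by symmetry that $z_1=|z|_\infty$. Use coordinates $\zeta=e^sy$ with $y=(1,y_2,\dots,y_D)$, whose Jacobian is $e^{Ds}$. Then
$$F(x-\zeta)=e^{-\theta s}\Big(c_0^2e^{-2s}+\sum_d(x_de^{-s}-y_d)^2\Big)^{-\theta/2}.$$
Consider the polydisc around the coordinates of $z$ with radius $\log(ez_1/R')$ in $s$ and a small constant radius in each $y_d$. On it, $|e^{-s}|\le e/R'$, so the bracket has real part at least $1/2$ when $C_2$ is large. The formula for $\nabla F$ involves the same bracket. Hence $e^{Ds/r}h_{\rm in}(e^sy)$ extends holomorphically to the polydisc and is bounded by $N^C$. Its $L^r$ norm on the real box is at most $C\|h\|$ by the change of variables. Lemma A.3 yields
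$$z_1^D|h_{\rm in}(z)|^r\le CL^D\|h\|^r/\log(ez_1/R'),$$
as claimed.

The integral of $w$ over the shell is $O(\log L)$ for IMQ features and $O(L^{(D-1)/2}\log L)$ for sech features. Combining Steps 3–5 with (6) proves (3). The error bound follows from Lemma A.1(ii) and the inequality $|t-1|\le|t^r-1|$ for $t\ge0$. ∎

## C Samples with a prescribed witness

In this section $P$ is even and all samples have mean zero. Set
$$\Psi(x,z)=A(x)[\beta(x)F(x-z)+\nabla F(x-z)],\qquad h_f=\int\Psi(x,\cdot)\,f(dx).$$
Integration by parts gives $h_P=0$. Moreover,
$$\Psi(-x,-z)=-\Psi(x,z),\qquad|\Psi(x,z)|+|\nabla_z\Psi(x,z)|\le Ce^{C|x|}F(z).\tag{8}$$

**Lemma C.1 (Discretization).** *There is $a_0\in(0,\frac12]$ with the following property. Let $f$ be an even signed measure on $\mathcal X$ that gives no mass to cell boundaries. Suppose $f\ge-P/10$ and $|f|(I_j)\le P(I_j)/10$ for all $j$. Then some regular sample satisfies $\|h-h_f\|+\sup|h-h_f|\le N^{-a_0}$.*

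*Proof.* Let $\mu=tP|_{\mathcal X}+f$, where $t\in[0.9,1.11]$ makes $\mu$ a probability measure. Draw $\lfloor N/2\rfloor$ independent points from $\mu$, add their negatives, and add the origin if $N$ is odd. Each cell in $\mathcal X$ has $\mu(I_j)/P(I_j)\in[0.8,1.21]$ and $P(I_j)\ge N^{-1/4}$. By Chernoff's bound, the sample is regular with probability tending to one.

Let $e=h-h_f$. Since $h_P=0$ and $P$ has Gaussian tails, (8) gives $|h_\mu-h_f|\le N^{-c}F$. It also bounds the root mean square of $h(z)-h_\mu(z)$ by $N^{-1/2+o(1)}F(z)$. As $r\le2$, Jensen's inequality gives $\mathbb E\|e\|\le CN^{-c}$. Some regular realization therefore has $\|e\|\le CN^{-c}$.

Finally, $\sup|\nabla e|\le N^{o(1)}$ by (8). If $|e(z)|=v$, then $|e|\ge v/2$ on a ball of radius $vN^{-o(1)}$, so $v^{r+D}\le N^{o(1)}\|e\|^r$. This bounds the supremum. ∎

Fix a smooth, even probability density $\varpi$ supported in $[-\frac1{32},\frac1{32}]^D$ whose Fourier transform $W_0$ is nonnegative. For example, convolve an even bump with itself. Then $W_0$ is a Schwartz function with $W_0(0)=1$ and $0\le W_0<1$ elsewhere.

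**Lemma C.2 (Deconvolution).** *There is $C_0\ge10\sqrt D$, depending only on $F$, such that the following holds for all large integers $\Lambda$. Let $u(x)=\int e^{i\omega\cdot x}\pi(d\omega)$ for a complex measure $\pi$ on $[\frac{31}{32}\Lambda,\frac{33}{32}\Lambda]^D$. Let $W=\lambda*W_0^\Lambda$ for a positive measure $\lambda$ on $[-4,4]^D$. Then there is a function $g$ with spectrum in $[\frac{15}{16}\Lambda,\frac{17}{16}\Lambda]^D$ such that*
$$F*g=uW,\qquad|g|\le|\pi|_{\rm TV}|\lambda|_{\rm TV}E_\Lambda,\qquad\text{where }E_\Lambda(x)=\Big(\frac{C_0}{1+|x|}\Big)^\Lambda.$$
*Also $|W|+|\nabla W|\le|\lambda|_{\rm TV}E_\Lambda$.*

*Proof.* First let $\lambda=\delta_0$. Put $q=\pi*\varpi^{*\Lambda}$, and with $\varphi$ from Lemma A.4(ii) define
$$g(x)=\int e^{i\omega\cdot x}q(\omega)e^{\varphi(\omega)}d\omega.$$
Then $F*g=uW_0^\Lambda$.

For $j\le\Lambda$, placing one derivative on each of $j$ convolution factors gives $\|\partial_d^jq\|_{L^1}\le C^j|\pi|_{\rm TV}$. On the support of $q$, Cauchy's estimates give $|\partial_d^je^\varphi|\le j!(8/\Lambda)^je^{C\Lambda}\le8^je^{C\Lambda}$. By Leibniz's rule, both $qe^\varphi$ and $\partial_d^\Lambda(qe^\varphi)$ have $L^1$ norm at most $C^\Lambda|\pi|_{\rm TV}$. The same quantity therefore bounds $|g(x)|$ and $|x_d|^\Lambda|g(x)|$ for every $d$, which proves the estimate.

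General $\lambda$ follows by translation and superposition, since translating $u$ preserves $|\pi|_{\rm TV}$. The bound on $W$ follows from $W_0+|\nabla W_0|\le C/(1+|x|)$, after enlarging $C_0$. ∎

**Parameters.** Given $K\ge2$, let $\ell=C_0^{1+16K}$. This does not depend on the target. Given an even target, set
$$a=\frac{a_0}{2K},\qquad\varepsilon=N^{-a},\qquad\Lambda=\Big\lfloor\frac{aL}{4\log C_0}\Big\rfloor\asymp L.$$
Then $C_0^\Lambda\le\varepsilon^{-1/4}$ and $(C_0/\ell)^\Lambda\le\varepsilon^{2K}$. Let $\mathcal Y=[\kappa'\sqrt L,2\kappa'\sqrt L]^D$. Choose $\kappa'>0$ so small that the $\ell$-neighborhood of $\mathcal Y$ lies in $\mathcal X$ and $Ap\ge\varepsilon^{1/4}$ on it.

**Lemma C.3 (Planting).** *Let $y_i\in\mathcal Y$ be points whose balls $B(y_i,\ell)$ are disjoint. Let $g_i$ be real functions with $|g_i|\le L^CE_\Lambda$. Let $\beta_i$ be affine maps that equal $\beta$ on $B(y_i,\ell)$ and satisfy $|\beta_i(x)|\le C(\sqrt L+|x|)$. Put*
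$$\tilde h(z)=\sum_i\int g_i(x-y_i)\big[\beta_i(x)F(x-z)+\nabla F(x-z)\big]dx.$$
*Then some regular sample has a witness within $N^{o(1)}\varepsilon^{2K}$ of $\varepsilon[\tilde h(z)-\tilde h(-z)]$, both in $\|\cdot\|$ and uniformly.*

*Proof.* Let $f$ have density $\varepsilon g_i(x-y_i)/A(x)$ on each $B(y_i,\ell)$, the reflected density on the reflected balls, and zero elsewhere. This density is at most $L^C\varepsilon^{1/2}p$ in absolute value, so Lemma C.1 applies, with error $N^{-a_0}=\varepsilon^{2K}$.

By (8), $h_f$ is the claimed expression with each integral restricted to its ball. There are $O(L^{D/2})$ balls, so in both norms the omitted parts total at most
$$L^C\int_{|x|>\ell}(1+|x|)E_\Lambda(x)\,dx\le L^{C'}(C_0/\ell)^\Lambda\le L^{C'}\varepsilon^{2K}.\qquad∎$$

## D Proof of Theorem 3.4: Lower bound for stable rules

The target satisfies Assumption A, and $\beta(x)=-x$ for mean-zero samples. Use the parameters of Appendix C with $K=2$. Let $\psi$ be a nonzero Schwartz function with spectrum in $[\frac{31}{32},\frac{33}{32}]^D$. Apply Lemma C.2 with $u=\psi(\Lambda\,\cdot)$ and $\lambda=\delta_0$, and take real parts. This gives a real function $g$ with
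$$F*g=v,\qquad v(x)=\operatorname{Re}\psi(\Lambda x)\,W_0(x)^\Lambda.$$
Plant $g$ at one point $y\in\mathcal Y$. The function $\tilde h$ in Lemma C.3 is
$$\tilde h(y+z)=-\nabla v(z)-(y+z)v(z)+\big((xF)*g\big)(z).\tag{9}$$

The second term has norm $O(\sqrt L\,\Lambda^{-D/r})$. For the third, the transform of $xF$ equals $-i(\nabla\varphi)\hat F$ on the spectral cube. By Cauchy's estimates, $\omega\mapsto(\nabla\varphi)(\Lambda\omega)$ and each of its derivatives are bounded, uniformly in $\Lambda$, on a fixed neighborhood of $[\frac{15}{16},\frac{17}{16}]^D$. After multiplication by a fixed smooth cutoff, it is thus the transform of a kernel with bounded $L^1$ norm. Young's inequality, applied before taking real parts, bounds the third term by $C\|uW_0^\Lambda\|_{L^r}=O(\Lambda^{-D/r})$.

For the first term, $W_0(x/\Lambda)^\Lambda\to1$ and its gradient tends to $0$, pointwise and boundedly. Dominated convergence and $\Lambda\asymp L$ now give, uniformly in $y$,
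$$\big\|\tilde h+\Lambda(\nabla\operatorname{Re}\psi)(\Lambda(\cdot-y))\big\|=o(\Lambda^{1-D/r}).$$

The resulting regular sample has $\Phi\mathrm{SD}\asymp\varepsilon\Lambda^{1-D/r}$, which exceeds $N^{-1/2}$ because $a\le1/8$. For a large constant $\varrho=\varrho(\eta)$, its witness meets the concentration hypothesis of Lemma A.2 with
$$S_y=B(y,\varrho/\Lambda)\cup B(-y,\varrho/\Lambda).$$
A grid of spacing $3\varrho/\Lambda$ in $\mathcal Y$ gives at least $cL^{3D/2}$ disjoint sets of this form. A stable rule assigns comparable proposals to any two regular samples, so Lemma A.2 proves the first claim.

For general $F$, we still have $|\Psi(x,z)|\le Ce^{C|x|}F(-z)$ and $F\in L^r$. Hence the $\|\cdot\|$ bound in Lemma C.1 holds with the same proof. Take $\varepsilon=N^{-a_0/4}$, and choose $\kappa'$ so that the cells meeting $\mathcal Y$ lie in $\mathcal X$ and satisfy $Ap\ge\varepsilon^{1/4}$. For $y\in\mathcal Y\cap\mathbb Z^D$, apply the lemma to $f=\varepsilon(\delta_y+\delta_{-y})/A(y)$. Then
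$$h_f(z)=\varepsilon\sum_\pm\big[\mp yF(\pm y-z)+\nabla F(\pm y-z)\big].$$
This has norm $\asymp\varepsilon\sqrt L$. Its part outside $B(y,\varrho)\cup B(-y,\varrho)$ has norm at most $C\varepsilon\sqrt L\,\|F\mathbf 1_{|x|>\varrho}\|_{L^r}$. Lemma A.2 therefore applies with a large constant $\varrho$ and $n\asymp L^{D/2}$. ∎

## E Proof of Theorem 3.5: Mean-only rules

**Upper bound.** Since $A/F$ is bounded below, (2) bounds $|m_N|$. It follows that $\sum_{j\text{ outer}}u_j/F(j)\le C$. For a small constant $\zeta>0$, let
$$\mathcal J=\{j\in\mathbb Z^D:F(j)\ge\zeta N^{-1/2}\}.$$
This set has size $O(N^{D/(2\theta)})$ for IMQ features and $O(L^D)$ for sech features. In $\nu_*$, replace $\nu_{\rm out}$ by the density proportional to $\sum_{j\in\mathcal J}F(\cdot-j)$. The resulting proposal $\nu$ does not depend on the sample.

Let $h''$ be the contribution of the outer cells with $j\notin\mathcal J$, and let $h'=h-h''$. Then
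$$\|h''\|\le C\sum_{j\text{ outer},\ j\notin\mathcal J}u_j\le C\zeta N^{-1/2}\le C\zeta\|h\|.$$
By (5), each $u_j$ is at most $C\|h\|$. Applying the first inequality in (6) to the outer cells in $\mathcal J$, and using the bounds on $h_{\rm in}$ from Appendix B, we get $|h'|^r\le C_\zeta n_N\|h\|^r\nu$. Apply Lemma A.1(ii) to $h'$, and apply Lemma A.1(i) with Markov's inequality to $h''$. For $\zeta$ small enough, the triangle inequality proves part 1.

**Lower bound.** The sech case follows from Theorem 3.4. For IMQ features, let $J$ be a large constant and set
$$\rho=(\sqrt N/J)^{1/\theta},\qquad k=\lceil J\sqrt N/\rho\rceil.$$
Since $\theta>1$, we have $k\to\infty$ and $k=o(N)$.

Draw $N-2k$ independent points from $P$. At each $z$, their contribution to $h(z)$ has mean zero and root mean square at most $CN^{-1/2}F(z)$. We can therefore fix a realization whose contribution has norm at most $CN^{-1/2}$ and whose empirical moment of order $1+\theta$ is at most $C$.

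For $\rho\le|y|\le2\rho$, complete this sample by placing $k$ points at each of $y$ and $-y$. The mean is bounded and does not depend on $y$, so all these samples receive the same proposal. They satisfy (2) with a constant independent of $J$, because $(k/N)\rho^{1+\theta}\le2$.

Assumption A gives $|b(\pm y)|\asymp\rho$. The added points thus contribute a witness of norm $\asymp k\rho/N\asymp JN^{-1/2}$. Its part outside $S_y=B(y,\varrho)\cup B(-y,\varrho)$ has norm at most $CJN^{-1/2}\|F\mathbf 1_{|x|>\varrho}\|_{L^r}$. For $J$ and $\varrho$ large, we have $\Phi\mathrm{SD}\ge N^{-1/2}$, and the concentration hypothesis of Lemma A.2 holds. There are at least $c\rho^D\asymp N^{D/(2\theta)}$ disjoint sets $S_y$, so that lemma proves part 2. ∎

## F Proof of Theorem 4.1: Two rounds suffice

Let $S=CL^{D/r}\|h\|$ be the bound on $\sup|h|$ from (7). The three-lines theorem, applied along each real direction, combines the two bounds in (7) into
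$$|h_d(x+iy)|\le Se^{CL|y|_\infty}\qquad(|y|_\infty\le c_2).\tag{10}$$
Fix a small $\alpha>0$ and let $s=c_\alpha\log L$, with $c_\alpha$ chosen below. Give the pilot cubes a side length between $s/(2L)$ and $s/L$. There are $O(L^{3D/2}/(\log L)^D)$ of them. Call a cube $U$ *heavy* if $|h_d(z_0)|\ge e^{-s}S$ for some $d$ and some $z_0\in U$.

**A pilot point usually detects a heavy cube.** We claim that every heavy cube satisfies
$$\mathbb P\big(|h(Z_U)|\ge e^{-C_\alpha s}S\big)\ge1-\alpha,\tag{11}$$
where $C_\alpha$ does not depend on $c_\alpha$. We use the Remez inequality of Brudnyi and Ganzburg (1973). It states that a real polynomial $q$ of total degree at most $m$, a convex body $U\subset\mathbb R^D$, and a measurable set $E\subset U$ of positive volume satisfy
$$\sup_U|q|\le(4D|U|/|E|)^m\sup_E|q|.$$

Put $t=16D/\alpha$. By (10), $|h_d|/S\le e^{Cts}$ on the polydisc of radius $ts/L$ around $z_0$. Let $q$ be the Taylor polynomial of $h_d/S$ at $z_0$ with total degree $m$. Its error on $U$ is at most
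$$Ce^{Cts}(2/t)^m=Ce^{Cts}2^{-m}\Big(\frac\alpha{4D}\Big)^m\le\frac14e^{-s}\Big(\frac\alpha{4D}\Big)^m,$$
provided $m=\lceil C'_\alpha s\rceil$ with $C'_\alpha$ large. In particular, $\sup_U|q|\ge\frac34e^{-s}$. By the Remez inequality, $|q|\ge\frac34e^{-s}(\alpha/(4D))^m$ outside a fraction $\alpha$ of $U$. Subtracting the Taylor error proves (11).

**The second round.** Set $c_\alpha=1/(2C_\alpha)$. Let $E$ be the union of the heavy cubes for which the event in (11) fails. Then $\mathbb E\int_E|h|^r\le\alpha\int|h|^r$. Also, the normalizing constant $\sum_U|U||h(Z_U)|^r$ has mean at most $\int|h|^r$. By Markov's inequality, with probability at least $1-2\sqrt\alpha$,
$$\|h\mathbf 1_E\|\le C\alpha^{1/4}\|h\|,\qquad\sum_U|U||h(Z_U)|^r\le C\|h\|^r/\alpha.$$
On this event, with $\nu=\frac12(\nu_*+\nu_{\rm pilot})$, the ratio $|h|^r/(\|h\|^r\nu)$ is at most

- $Ce^{2C_\alpha s}/\alpha=CL/\alpha$ on heavy cubes outside $E$;
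- $Ce^{-s}L^{3D/2}$ on cubes that are not heavy;
- $CL^{(3D-1)/2}\log L$ outside the core, by (3).

All three bounds are $O(L^{3D/2-c})$ for some $c>0$. With $M=\lceil L^{3D/2}/(\log L)^D\rceil$, Lemma A.1(ii) shows that $\|h\mathbf 1_{E^c}\|$ is estimated to within $o_P(1)\|h\|$. Lemma A.1(i) bounds the expected contribution of $h\mathbf 1_E$ by $C\alpha^{1/4}\|h\|$. Taking $\alpha$ small in terms of $\eta$ and $\delta$ proves the first claim.

**Inexact answers.** Let $\varepsilon=N^{-a}$. We may take $C_1\ge\kappa$, so that all regular samples have the same $\nu_*$. They also satisfy $|h|\le CF$ by (8). In the second round, replace the answer at $z$ by zero whenever $F(z)<\varepsilon^K$. The error at every point is then at most
$$C\min(\varepsilon^K,F)\le C\varepsilon^{K(1-\tau)}F^\tau.$$
By Lemma A.1(i), this changes the estimate by $o_P(\varepsilon)$.

If $\|h\|\le\varepsilon/L$, the same lemma shows that the whole estimate is $o_P(\varepsilon)$, whatever the pilot answers were. (If they all vanish, take $\nu_{\rm pilot}=\nu_*$.) Otherwise, the pilot errors $\varepsilon^K$ are smaller than $\|h\|$ by a power of $N$, and they change the bounds above only by constant factors. In both cases, taking $\eta=1/10$ and comparing the estimate with $3\varepsilon/2$ solves the gap problem. ∎

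## G Proof of Theorem 4.2: Lower bound for adaptive algorithms

**Step 1: the target.** Let $\ell=C_0^{1+16K}$. Let $\phi$ be the continuous function that equals $4\ell j$ on $[4\ell j-\ell,4\ell j+\ell]$ for each integer $j$ and is linear in between. Define
$$p(x)\propto\exp\Big(-\sum_d\int_0^{x_d}\phi\Big)\Big/A(x).$$
The function $\phi$ is odd and Lipschitz, and $|\phi(t)-t|\le\ell$. So $P$ is even and satisfies Assumption A. Take the remaining parameters from Appendix C.

Let $\mathcal Y_0=\mathcal Y\cap4\ell\mathbb Z^D$ and $J=|\mathcal Y_0|\asymp L^{D/2}$. For each $y\in\mathcal Y_0$, the field $\beta$ is constant and equal to $-y$ on $B(y,\ell)$.

**Step 2: encoding trigonometric polynomials.** Let $\mathcal T_m$ be the space of real, $2\pi$-periodic trigonometric polynomials with degree at most $m$ in each variable. Give it the $L^2$ inner product of the uniform probability measure. Take $m=\lfloor\Lambda/32\rfloor$ and $\mathcal H=\bigoplus_{y\in\mathcal Y_0}\mathcal T_m$.

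Let $\lambda$ be Lebesgue measure on $[-4,4]^D$ divided by $\int W_0^\Lambda$, and let $W=\lambda*W_0^\Lambda$. Since $W_0(x)\ge1-C|x|^2$, we have $|\lambda|_{\rm TV}\le C\Lambda^{D/2}$. Since $W_0^\Lambda/\int W_0^\Lambda$ is an approximate identity, $W\ge1/2$ on $[-3.5,3.5]^D$.

For $t=(t_y)\in\mathcal H$, set
$$v_y(x)=\cos\Big(\Lambda\sum_dx_d\Big)\,t_y(x)\,W(x).$$
Define an odd vector field $h^t$ by
$$h^t(z)=-\varepsilon\,(y\,v_y+\nabla v_y)(z-y)\quad\text{for }z\in B(y,\ell),$$
with $h^t=0$ outside these balls and their reflections.

Suppose $\|t\|_{\mathcal H}\le2L^D$. Apply Lemma C.2 to each $u=e^{i\Lambda\sum_dx_d}t_y$, take real parts, and apply Lemma C.3 with the constant fields $-y$. By the bound on $W$, restricting $yv_y+\nabla v_y$ to $B(0,\ell)$ costs at most $N^{o(1)}\varepsilon^{2K}$ in both norms. Hence some regular sample satisfies
$$\|h-h^t\|+\sup|h-h^t|\le\varepsilon^K.\tag{12}$$
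For this sample, $h^t(z)$ is a valid answer to every query. Each such answer is determined by the value and gradient of one component $t_y$ at one point. We give the algorithm all $D+1$ of these linear measurements exactly.

**Step 3: noise and spikes.** Let $\Xi$ be a standard Gaussian vector in $\mathcal H$. Both $\dim\mathcal H$ and the norm of the linear map $t\mapsto h^t/\varepsilon$ are at most $L^C$. We can therefore choose $\varsigma=L^{-C_5}$ so that, with probability $1-o(1)$,
$$\|\varsigma\Xi\|_{\mathcal H}\le1,\qquad\|h^{\varsigma\Xi}\|\le\varepsilon/2.\tag{13}$$
Choose an integer $k\asymp\log L$ with $L^D2^{-k}\le\varsigma/L$. Put $m'=\lfloor m/k\rfloor$ and $n=(2m'+1)^D$, and let
$$\Delta(x)=n^{-1}\sum_{|j|_\infty\le m'}e^{ij\cdot x}$$
be the normalized Dirichlet kernel.

For each $y\in\mathcal Y_0$ and each of the $n$ points $x_0\in\frac{2\pi}{2m'+1}\mathbb Z^D\cap[-\pi,\pi]^D$, define the *spike* $S_{y,x_0}\in\mathcal H$. Its $y$ component is $L^D\Delta(\cdot-x_0)^k$, and its other components vanish. The number of spikes is
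$$Jn\asymp L^{3D/2}/(\log L)^D.$$

By Bernstein's inequality for trigonometric polynomials, $\Delta(\cdot-x_0)^k\ge1/2$ within distance $c/\Lambda$ of $x_0$. The corresponding function $v_y$ thus has $\|v_y\|_{L^r}\ge cL^D\Lambda^{-D/r}\ge c$. Moreover,
$$\|(y_1+\partial_1)v_y\|_{L^r}\ge y_1\|v_y\|_{L^r},$$
because the inverse of $y_1+\partial_1$ is convolution with a positive measure of mass $1/y_1$. Since $y_1\ge\kappa'\sqrt L$, every spike $S$ satisfies $\|h^S\|\ge c\varepsilon\sqrt L$.

Let $\mathbb P_0$ be the law of $t=\varsigma\Xi$, and let $\mathbb P_S$ be the law of $t=\varsigma\Xi+S$. On the event (13), equation (12) supplies a valid instance in each case. It has $\Phi\mathrm{SD}\le\varepsilon$ under $\mathbb P_0$ and $\Phi\mathrm{SD}\ge2\varepsilon$ under $\mathbb P_S$.

**Step 4: most spikes are almost invisible.** Fix any $M$ queries. Let $\Pi$ be the orthogonal projection in $\mathcal H$ onto the span of the representers of their measurements. We claim that all but at most $4(D+1)M$ spikes satisfy
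$$\|\Pi S\|_{\mathcal H}\le\varsigma/L.\tag{14}$$

Let $\Pi'$ be the analogous projection, for the same queries, in the smaller space $\mathcal H'=\bigoplus_y\mathcal T_{m'}$. It has rank at most $(D+1)M$. It also preserves each component, because each measurement involves only one. The functions $\sqrt n\,\Delta(\cdot-x_0)$, placed in the various components, form an orthonormal basis of $\mathcal H'$. Computing the trace of $\Pi'$ in this basis shows that all but at most $4(D+1)M$ pairs $(y,x_0)$ satisfy
$$\sqrt n\,\|e\|_{\mathcal H'}\le\tfrac12,\qquad\text{where }e=\Pi'\Delta(\cdot-x_0).$$
For such a pair, Cauchy–Schwarz gives $\sup|e|\le1/2$.

The polynomial $e$ has the same value and gradient as $\Delta(\cdot-x_0)$ at every queried point of component $y$. By the chain rule, $e^k\in\mathcal T_m$ has the same measurements as $\Delta(\cdot-x_0)^k$. Therefore
$$\|\Pi S_{y,x_0}\|_{\mathcal H}=L^D\|\Pi e^k\|_{\mathcal H}\le L^D2^{-k}\le\varsigma/L,$$
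which proves (14).

**Step 5: adaptivity.** Condition on the algorithm's internal randomness. Apply Gram–Schmidt to its successive measurement vectors, omitting those in the span of earlier ones. This produces orthonormal vectors $\xi_1,\xi_2,\dots$, each determined by the preceding answers. Given the past, $\langle t,\xi_i\rangle/\varsigma$ has law $\mathcal N(0,1)$ under $\mathbb P_0$. Under $\mathbb P_S$ it has law $\mathcal N(\mu_i,1)$, where $\mu_i=\langle S,\xi_i\rangle/\varsigma$. Over a complete run, $\sum_i\mu_i^2=\|\Pi S\|_{\mathcal H}^2/\varsigma^2$.

For a fixed spike $S$, stop the run just before any measurement that would make $\sum_i\mu_i^2$ exceed $L^{-2}$. By the chain rule for relative entropy, the two laws of the stopped transcript have relative entropy at most $L^{-2}/2$. By Pinsker's inequality, their total variation distance is at most $1/L$. A run whose final queries satisfy (14) is never stopped. Writing "small" for the decision $\Phi\mathrm{SD}\le\varepsilon$, we obtain
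$$\mathbb P_S(\text{small})\ge\mathbb P_0(\text{small})-\mathbb P_0\big(S\text{ violates (14)}\big)-1/L.$$
Average over the $Jn$ spikes and the internal randomness. Step 4 gives
$$\mathbb P_0(\text{not small})+\frac1{Jn}\sum_S\mathbb P_S(\text{small})\ge1-\frac{4(D+1)M}{Jn}-\frac1L.$$

If $M\le Jn/(40(D+1))$, one of the two terms on the left is at least $0.45-o(1)$. The event (13) fails with probability $o(1)$, so some valid instance has error probability greater than $1/3$. Since $Jn\asymp L^{3D/2}/(\log L)^D$, the theorem follows. ∎
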